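# Overlap Thresholds for Estimating Nonlinear Peer Influence in Homophilous Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network reveals latent attributes because different kinds of nodes have different neighbors. To learn how a node would behave with other neighbors, we need similar nodes whose neighborhoods differ. We ask which counterfactual exposures remain estimable under these opposing demands. We study a binary behavior observed twice, first before influence operates, with an unknown smooth response to the share of adopting neighbors. For a full-rank stochastic block model with degrees of order $\log n$, we find an explicit exponent $J$. The response of a given community to a given exposure is consistently estimable if $J<1$, and not if $J>1$. At rational exposures with $J<1$, the minimax rate is $n^{-(1-J)/2+o(1)}$, and is attained in polynomial time without exact community recovery. Hiding the communities can increase the exponent, by at most a factor of two. If influence and homophily are additive, hiding them does not change the exponent. Finally, we consider finite-rank latent space models with linear baseline propensities and degrees growing faster than $\log n$. There, the additive effect of moving between two exposures is estimable if and only if degrees are $o(n)$ and every intermediate exposure is typical of some location.

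## 1 Introduction: Recovering Locations versus Comparing Exposures

Whether people adopt a behavior may depend on how many of their friends already have, and this dependence need not be a straight line. Tipping points and saturation are features of its shape. Observational study of that shape is obstructed by **homophily**, since the hidden traits that produce friendships can also produce behavior (Shalizi and Thomas, 2011). McFowland and Shalizi (2023) proposed a remedy for linear models: infer each node's community or latent position from the network, and control for it. They conjectured that the remedy would extend broadly to smooth nonlinear responses.

Without linearity, controlling for a confounder also requires **overlap**. Nodes at a given location must sometimes receive the exposure we want to study. D'Amour (2019) showed, for problems with many causes, that overlap fails when the confounder can be recovered perfectly from the causes. In a network the conflict is quantitative, because the number of nodes grows along with the number of ties per node. Some nodes have very unusual neighborhoods, and they carry the information about counterfactual exposures. They are also the nodes whose locations we are most likely to get wrong. Which exposures can we learn about, when locations must be inferred from the same ties that determine exposure?

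We answer this for two waves of a binary behavior. For full-rank block models with logarithmic degree, we find the sharp threshold and, at rational exposures, the minimax exponent. A community's response can be learned if, among the nodes with some suitable kind of neighborhood, its members outnumber the *square root* of the total by a power of $n$. They need not be a majority, and in some models the Bayes classifier mislabels all of them.

When influence and homophily are additive, what matters is whether the exposures present in the network leave a gap. Once degrees grow faster than $\log n$, block models always leave gaps, and no effect of changing exposure is estimable. Connected finite-rank latent spaces with linear baseline propensities leave none. There, effects within the range of typical exposures are estimable for all degrees between $\log n$ and $n$. So the conjecture, read nonparametrically, fails in the dense block models for which it was made, but has a positive counterpart in continuous spaces.

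Section 2 gives the setting. Section 3 states the main results, with proofs postponed to §6. Section 4 works out the case of two symmetric communities, and Section 5 discusses related work and limitations.

## 2 Setting and Assumptions

Nodes $1,\dots,n$ have independent latent locations $C_i\sim F$. Given $C$, undirected ties form independently, without self-loops, and
$$\Pr(A_{ij}=1\mid C)=\frac{d_n}{n}\,w(C_i,C_j).$$
Given $C$, the baseline behaviors $Y_{i,0}\sim\mathrm{Bernoulli}(q(C_i))$ are independent of each other and of $A$. We call $j$ an *adopter* if $Y_{j,0}=1$. Node $i$ has degree $D_i$ and **exposure**
$$S_i=D_i^{-1}\sum_jA_{ij}Y_{j,0},$$
with $S_i=0$ if $D_i=0$. Given $(C,A,Y_0)$, the later behaviors are independent, with structural equation
$$\Pr(Y_{i,1}=1\mid C,A,Y_0)=f(C_i,Y_{i,0},S_i).\tag{1}$$
We observe $(A,Y_0,Y_1)$.

Fix $L>0$. The class $\mathcal F$ contains all measurable $f$ with values in $[0,1]$ that are twice continuously differentiable in $s\in[0,1]$, with both derivatives bounded in absolute value by $L$. The **additive** subclass $\mathcal F_+$ contains those of the form
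$$f(c,y,s)=h(c,y)+g(s).$$

A target is **estimable** over a class if some estimator converges to it in probability, uniformly over the class. It has **rate** $n^{-\kappa}$ if, for each $\epsilon>0$, an error of at most $n^{-\kappa+\epsilon}$ is attainable with probability tending to one uniformly over the class, while $n^{-\kappa-\epsilon}$ is not. In these definitions $(F,w,q)$ is fixed, and estimators may depend on it.

### 2.1 Discussion of the General Setting

The quantity $f(c,y,s)$ is the probability that a node at $c$, with baseline $y$, would adopt if its exposure were set to $s$. The equation of McFowland and Shalizi corresponds to $f=\alpha_0+\alpha_1y+\beta s+\gamma_1^Tc$. In $\mathcal F_+$, the contrast $g(s)-g(s')$ takes the place of $\beta(s-s')$.

Our impossibility results use only small multiples of functions that are infinitely differentiable in $s$. Bounding any finite number of further derivatives would therefore leave them unchanged.

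### 2.2 The Latent Communities Setting

Here $d_n=\log n$, and $C_i\in\{1,\dots,k\}$ with probabilities $\rho_c>0$. The matrix $Q_{ab}=w(a,b)$ is symmetric and invertible, with positive entries. The baseline rates satisfy $0<q_1<\dots<q_k<1$, which fixes the names of the communities. Write $q_b(1)=q_b$ and $q_b(0)=1-q_b$, and put
$$\lambda_c(b,y)=\rho_b\,q_b(y)\,Q_{cb},\qquad \Lambda_c=\sum_{b,y}\lambda_c(b,y),\qquad s_c=\Lambda_c^{-1}\sum_b\lambda_c(b,1).$$
A member of $c$ typically has about $\lambda_c(b,y)\log n$ neighbors in community $b$ with baseline $y$. Its typical exposure is $s_c$.

We use three results of Lei and Rinaldo (2015).

1. If ties are independent with probabilities at most $d/n$, and $d\ge c_0\log n$ for a constant $c_0>0$, then $\|A-\mathbb EA\|=O(\sqrt d)$ with probability tending to one (their Theorem 5.2).
2. Let $P$ be symmetric of rank $p$, with smallest nonzero singular value $\sigma$. The orthonormal matrices of the $p$ leading eigenvectors of $A$ and $P$, ordered by absolute eigenvalue, agree up to an orthogonal transformation, with Frobenius error $O(\sqrt p\,\|A-P\|/\sigma)$ (their Lemma 5.1).
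3. In the model above, polynomial-time spectral clustering mislabels a fraction $O(1/\log n)$ of the nodes, up to a permutation of labels, with probability tending to one (their Theorem 3.1).

None of these requires exact recovery to be possible.

### 2.3 The Continuous Latent Space Setting

Here $F$ has bounded support in $\mathbb R^p$, and $\Sigma=\mathbb E[C_iC_i^T]$ is invertible. We assume
$$w(c,c')=c^TRc',\qquad q(c)=\gamma^Tc,$$
with $R$ symmetric and invertible. On the support, $w$ lies between positive constants and $q$ is bounded away from $0$ and $1$. The degree scale satisfies $d_n/\log n\to\infty$ and $d_n\sup w\le n$.

This covers random dot product graphs. It covers the distance model $w=a-\|x-x'\|^2$, by taking $c=(1,\|x\|^2,x)$. It also covers block models, by taking $c$ to be a coordinate vector. Define
$$\bar w(c)=\int w(c,c')\,dF(c'),\qquad m(c)=\frac1{\bar w(c)}\int w(c,c')q(c')\,dF(c').$$
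Then $m(c)$ is the typical exposure at $c$. Let $\mathcal S$ be the support of $m(C_i)$. It is an interval when the support of $F$ is connected.

## 3 Control of Confounding and Its Limits

All our lower bounds come from one inequality. Write $C_{-i}$ for the locations of the nodes other than $i$.

**Lemma 1.** *Let $f_0\equiv\frac12$ and $f_1(c,y,s)=\frac12+\Delta(c,s)$, with $|\Delta|\le\frac12$. The Kullback–Leibler divergence of the data's law under $f_1$ from its law under $f_0$ is at most*
$$4n\,\mathbb E\Big[\big(\mathbb E[\Delta(C_i,S_i)\mid A,Y_0,C_{-i}]\big)^2\Big].$$
*If $C$ is included in the data, the divergence is at most $4n\,\mathbb E[\Delta(C_i,S_i)^2]$.*

The inner expectation is the price of not seeing $C_i$. A change in one community's response is diluted by the nodes that resemble its members.

### 3.1 Control of Confounding with Latent Communities

A **profile** is a vector $v=(v(b,y))\in[0,\infty)^{2k}$ of neighbor counts, measured in units of $\log n$. Write $|v|$ for its sum. The profiles compatible with exposure $s$ form the cone
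$$\mathcal K_s=\Big\{v:\sum_bv(b,1)=s|v|\Big\}.$$
A member of $c$ has profile $v$ with probability about $n^{-H_c(v)}$, where
$$H_c(v)=\sum_{b,y}\Big[v(b,y)\log\frac{v(b,y)}{\lambda_c(b,y)}-v(b,y)+\lambda_c(b,y)\Big].$$
Our two exponents are
$$I_c(s)=\min_{v\in\mathcal K_s}H_c(v),\qquad J_c(s)=\min_{v\in\mathcal K_s}\Big[2H_c(v)-\min_aH_a(v)\Big].\tag{2}$$
About $n^{1-\min_aH_a(v)}$ nodes have profile $v$, and about $n^{1-H_c(v)}$ of them belong to $c$. Thus $J_c(s)<1$ is the square-root condition from the introduction.

Let $\mathrm{kl}(s,s')$ denote the divergence of $\mathrm{Bernoulli}(s)$ from $\mathrm{Bernoulli}(s')$.

**Lemma 2.** *The functions $I_c$ and $J_c$ are continuous on $[0,1]$, and*
$$I_c(s)=\Lambda_c\big(1-e^{-\mathrm{kl}(s,s_c)}\big),$$
$$J_c(s)=\max_\omega\Big\{2\Lambda_c-\sum_a\omega_a\Lambda_a-\Big(\frac{\mu_1}{s}\Big)^{s}\Big(\frac{\mu_0}{1-s}\Big)^{1-s}\Big\}.$$
*Here $\omega$ ranges over probability vectors, $\mu_y=\sum_b\rho_bq_b(y)Q_{cb}^2\prod_aQ_{ab}^{-\omega_a}$, and endpoint values are read as limits. Moreover,*
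$$I_c\le J_c\le2I_c,\qquad\min_cJ_c=\min_cI_c.$$
*For $0<s<1$, each minimum in (2) is attained at a unique profile. That profile has positive entries and depends continuously on $(\rho,Q,q)$.*

**Theorem 1.** *Suppose the network follows the model of §2.2. Fix $c$, $y$ and $s\in(0,1)$, and consider the target $f(c,y,s)$ over $\mathcal F$.*

1. *If $J_c(s)>1$, the target is not estimable.*
2. *If $J_c(s)<1$, it is estimable. If also $s$ is rational, it has rate $n^{-(1-J_c(s))/2}$. Both are achieved by a polynomial-time estimator that is given $k$, but not $\rho$, $Q$ or $q$.*
3. *If the communities are observed, statements 1 and 2 hold with $I_c$ in place of $J_c$.*

The difficulty in statement 2 is that members of $c$ may be a polynomially small minority of the nodes with the optimal profile. The other communities must then be removed far more accurately than our labels are known.

To remove them, we set aside a vanishing fraction of each node's neighbors as *witnesses*. Each witness contributes a signed factor, whose mean is of order one if the node belongs to $c$ and near zero otherwise. Multiplying these factors suppresses the other communities faster than any power of $n$, while increasing the variance only by a factor $n^{o(1)}$.

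*Note:* Exposures are fractions with denominators of order $\log n$. At irrational $s$, our estimator incurs an additional rounding error of $O(1/\log n)$.

Under additivity, different communities can supply different parts of the curve. For $0<s'<s<1$, define the bottleneck
$$\Gamma(s',s)=\max_{x\in[s',s]}\min_cI_c(x).$$

**Theorem 2.** *Suppose the network follows the model of §2.2, and consider $g(s)-g(s')$ over $\mathcal F_+$. It is not estimable if $\Gamma(s',s)>1$. It is estimable if $\Gamma(s',s)<1$, and then has rate $n^{-(1-\Gamma(s',s))/2}$ when $s$ and $s'$ are rational. These statements hold whether or not the communities are observed.*

Roughly $n^{1-\min_cI_c(x)}$ nodes have exposure near $x$. The condition $\Gamma<1$ therefore says that the histogram of exposures has no empty stretch between $s'$ and $s$. Plentiful data at the two endpoints are not enough.

### 3.2 Control of Confounding with Continuous Latent Space

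When degrees grow faster than $\log n$, every node's exposure is close to the typical value for its location. Only small fluctuations remain, and these reveal the slope of $g$ at points of $\mathcal S$.

**Theorem 3.** *Suppose the network follows the model of §2.3, and let $0\le s'<s\le1$. Then $g(s)-g(s')$ is estimable over $\mathcal F_+$ if and only if*
$$[s',s]\subseteq\mathcal S\qquad\text{and}\qquad d_n=o(n).$$
*These conditions remain necessary when $C$ is observed.*

The effect $h$ of location is only assumed measurable here, and locations may mix discrete and continuous coordinates. In a block model, $\mathcal S$ is finite, so no contrast is estimable once $d_n/\log n\to\infty$. This includes the dense regime of McFowland and Shalizi, where the labels themselves can be recovered with exponentially small error probability.

## 4 An Example: Two Symmetric Communities

In §2.2, take $\rho=(\frac12,\frac12)$ and, for $\theta,r\in(0,1)$,
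$$Q_{11}=Q_{22}=\Lambda(1+\theta),\qquad Q_{12}=\Lambda(1-\theta),\qquad q_1=\tfrac{1-r}2,\qquad q_2=\tfrac{1+r}2.$$
The mean degree is about $\Lambda\log n$, and $r^2$ is the share of baseline variance explained by community. The typical exposures are $s_1=(1-\theta r)/2$ and $s_2=(1+\theta r)/2$.

Put $\mathsf R=\Lambda(1-\sqrt{1-\theta^2})$. Exact recovery of the communities from the network is possible if $\mathsf R>1$ and impossible if $\mathsf R<1$ (Abbe and Sandon, 2015).

Two targets are natural. The contrast $g(s_2)-g(s_1)$ is the part of the behavioral gap between the communities that is due to influence. The value $f(1,y,s_2)$ describes a member of community 1 who is given the exposure typical of community 2.

**Proposition 1.** *In this model the following hold.*

*(a) $\Gamma(s_1,s_2)=\Lambda\big(1-\sqrt{1-\theta^2r^2}\big)$.*

*(b) Some $\Lambda$ satisfies both $\mathsf R>1$ and $J_1(s_2)<1$ if and only if*
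$$\theta r\log\frac{1+\theta r}{1-\theta r}<-\frac12\log(1-\theta^2).$$
*This inequality holds for every $\theta$ if and only if $r^2\le\frac14$.*

*(c) As $\theta\to0$, $I_1(s_2)/(\Lambda\theta^2)\to2r^2$ and*
$$\frac{J_1(s_2)}{\Lambda\theta^2}\to\begin{cases}2r^2,& r^2\le\frac12,\\[2pt] \dfrac1{2(1-r^2)},&\frac12\le r^2\le\frac34,\\[6pt] 8r^2-4,& r^2\ge\frac34.\end{cases}$$

*(d) Let $r^2>\frac34$ and let $\theta$ be small enough. For an interval of values of $\Lambda$, the target $f(1,y,s_2)$ is estimable, and yet there is a fixed neighborhood $U$ of $s_2$ such that, with probability tending to one, every node with $C_i=1$ and $S_i\in U$ has*
$$\Pr(C_i=1\mid A,Y_0,C_{-i})<\tfrac12.$$

Part (a) is the exact-recovery exponent with $\theta$ replaced by $\theta r$. Away from the critical value, influence can be separated from homophily precisely when exposures alone are too noisy to give away everyone's community.

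Part (b) shows that exact recovery and overlap can coexist, though only in a window. For $\theta=r=\frac12$, exact recovery sets in at $\Lambda\approx7.46$. The value $f(1,y,s_2)$ ceases to be estimable at $\Lambda\approx8.34$, and the additive contrast at $\Lambda\approx31.5$.

Part (c) shows that the factor of two in Lemma 2 cannot be improved. Part (d) shows that stratifying on Bayes labels can discard every relevant member of a community, even though that community's response is estimable.

## 5 Discussion

The question of what can be learned differs from the question of whether locations can be recovered. For nonlinear influence in block models, exact recovery is neither necessary nor sufficient.

Much of the work following McFowland and Shalizi keeps influence linear (Nath, Warren and Paul, 2022; Hayes and Levin, 2026). Hayes and Levin (2024) show that the concentration of neighborhood averages can make even linear effects inestimable. The condition $d_n=o(n)$ in Theorem 3 is another instance of their phenomenon. Cristali and Veitch (2022) adjust nonparametrically for embeddings, and Egami and Tchetgen Tchetgen (2024) use negative controls. The closest statement of our question is D'Amour's (2019) qualitative impossibility result. We know of no earlier sharp threshold or minimax exponent for nonparametric influence with latent communities.

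Several of our tools have precedents.

- Reducing a node to a Poisson profile, with the other labels revealed, follows Abbe and Sandon (2015). Their threshold uses geometric interpolations between two communities' rates, whereas Lemma 2 uses extrapolations.
- The square-root condition resembles detection boundaries for sparse mixtures (Cai and Wu, 2014).
- A single witness factor is a proxy correction by matrix inversion, as in Kuroki and Pearl (2014). Multiplying many of them is in the spirit of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018).
- Theorem 3 combines low-rank balancing, which Li and Wager (2022) developed for randomized treatments, with the integration of local slopes, which Zhang, Chen and Giessing (2024) use when confounders are observed.

The results have the following limits.

1. There are two waves, and the baseline is independent of the ties given the locations. Further waves could supply further exposures.
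2. Behavior is binary, and neighbors act only through their average.
3. The critical cases $J_c(s)=1$ and $\Gamma=1$ are left open, and rates are determined only up to factors $n^{o(1)}$.
4. The positive half of Theorem 3 needs finite rank and a linear $q$, so it does not cover logistic distance models. The proof of the negative half uses neither assumption.
5. The estimators are built to attain asymptotic limits. We make no claim about their performance at practical sample sizes.

## 6 Proofs

Throughout, $K$ denotes a constant that does not depend on $n$ or $f$, and may change between appearances. We write $\ell=\log n$.

Our lower bounds use the usual two-point argument. If two laws have divergence at most $\frac12$, their total variation distance is at most $\frac12$ by Pinsker's inequality. No estimator can then, under both laws and with probability tending to one, have error below half the difference between their targets.

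### Proof of Lemma 1

The law of $(C,A,Y_0)$ does not depend on $f$. Under $f_0$, the $Y_{i,1}$ are independent fair coins. The divergence of $\mathrm{Bernoulli}(\frac12+u)$ from $\mathrm{Bernoulli}(\frac12)$ is at most $4u^2$. So the chain rule bounds the total divergence by
$$4\sum_i\mathbb E_{f_1}\Big[\big(\mathbb E_{f_1}[\Delta(C_i,S_i)\mid A,Y_0,(Y_{j,1})_{j<i}]\big)^2\Big].$$
By Jensen's inequality, adding $C_{-i}$ to the conditioning can only increase each term. Given $(A,Y_0,C_{-i})$, the outcomes $(Y_{j,1})_{j<i}$ are independent of $C_i$, so they can then be dropped. Exchangeability gives the first bound. If $C$ is observed, the inner expectation equals $\Delta(C_i,S_i)$, which gives the second. ∎

### Proof of Lemma 2

Let $\nu(b,y)>0$ and $\nu_y=\sum_b\nu(b,y)$. Put $T=(\nu_1/s)^s(\nu_0/(1-s))^{1-s}$. By the log-sum inequality, the minimum of $\sum[v\log(v/\nu)-v]$ over $v\in\mathcal K_s$ with $|v|=t$ is $t\log(t/T)-t$. Minimizing over $t$ gives
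$$\min_{v\in\mathcal K_s}\sum_{b,y}\Big[v\log\frac v\nu-v\Big]=-T=-(\nu_0+\nu_1)\exp\Big\{-\mathrm{kl}\Big(s,\frac{\nu_1}{\nu_0+\nu_1}\Big)\Big\}.\tag{3}$$
Taking $\nu=\lambda_c$ gives the formula for $I_c$.

Next, $2H_c-\min_aH_a=\max_\omega(2H_c-\sum_a\omega_aH_a)$. With $\nu=\lambda_c^2\prod_a\lambda_a^{-\omega_a}$, the function being maximized is
$$\sum_{b,y}\Big[v\log\frac v\nu-v\Big]+2\Lambda_c-\sum_a\omega_a\Lambda_a.$$
It is convex in $v$ and linear in $\omega$, and $\omega$ ranges over a compact simplex. The minimax theorem and (3) give the formula for $J_c$. Continuity follows from the two formulas.

Since $0\le\min_aH_a\le H_c$, we have $I_c\le J_c\le2I_c$. If $(c,v)$ minimizes $H_c(v)$ jointly over communities and $\mathcal K_s$, then $\min_aH_a(v)=H_c(v)$. Hence $\min_cJ_c=\min_cI_c$.

Each objective in (2) is $\sum v\log v$ plus a maximum of finitely many affine functions, whose coefficients are continuous in the parameters. It is strictly convex and locally uniformly coercive, so its minimizer is unique and continuous. For $0<s<1$, the cone contains a strictly positive vector. Because $x\log x$ has slope $-\infty$ at zero, the minimizer is strictly positive. ∎

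### Two subsidiary lemmas

**Lemma 3.** *Let the counts $N(b,y)$ be independent. Suppose each is a sum of independent Bernoulli variables with success probabilities $O(\ell/n)$, and has mean $(\lambda_a(b,y)+o(1))\ell$. For every sufficiently large constant $K_0$, the probability mass function $P_a$ of $N$ satisfies*
$$P_a(N)=n^{-H_a(N/\ell)+o(1)}\quad\text{uniformly over }|N|\le K_0\ell,$$
*and $\Pr(|N|>K_0\ell)\le n^{-K_0}$ for large $n$.*

*Proof.* Consider one count, with success probabilities $p_j$ and mean $\mu$. Put $x_j=p_j/(1-p_j)$. The count equals $u$ with probability $e_u(x)\prod_j(1-p_j)$, where $e_u$ is the elementary symmetric polynomial. For $u\le K_0\ell$,
$$\Big(\sum_jx_j-u\max_jx_j\Big)^u\le u!\,e_u(x)\le\Big(\sum_jx_j\Big)^u.$$
The probability is therefore $(1+o(1))e^{-\mu}\mu^u/u!$. Stirling's formula gives the first claim. The second follows from the Chernoff bound $\Pr(|N|\ge x)\le(e\,\mathbb E|N|/x)^x$. ∎

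**Lemma 4.** *In the model of §2.2, let $\pi_c=\Pr(C_i=c\mid A,Y_0,C_{-i})$. For every closed interval $U\subseteq[0,1]$,*
$$\Pr(C_i=c,\ S_i\in U)\le n^{-\min_UI_c+o(1)},\qquad \mathbb E\big[\pi_c^2\,\mathbf 1\{S_i\in U\}\big]\le n^{-\min_UJ_c+o(1)}.$$

*Proof.* Condition on the communities and baselines of the other nodes. Outside an event of superpolynomially small probability, each group $(b,y)$ has $n\rho_bq_b(y)+O(n^{2/3})$ members. Let $N$ count the neighbors of $i$ in these groups. Given $C_i=a$, Lemma 3 applies to $N$. The ties of $i$ carry information about $C_i$ only through $N$, so
$$\pi_c=\frac{\rho_cq_c(Y_{i,0})P_c(N)}{\sum_a\rho_aq_a(Y_{i,0})P_a(N)}\le K\,\frac{P_c(N)}{\max_aP_a(N)}.\tag{4}$$
By the definition of $\pi_c$, the second expectation in the lemma equals $\mathbb E[\pi_c\mathbf 1\{C_i=c,\ S_i\in U\}]$. Up to constants and an error of $n^{-K_0}$, the two quantities are thus bounded by
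$$\sum_NP_c(N)\qquad\text{and}\qquad\sum_N\frac{P_c(N)^2}{\max_aP_a(N)}.$$
The sums run over $|N|\le K_0\ell$ with exposure in $U$, and have $O(\ell^{2k})$ terms. In each term $N/\ell\in\mathcal K_x$ for some $x\in U$, including when $N=0$. Apply Lemma 3 with $K_0$ large. ∎

### Proof of Theorem 1

Write $J=J_c(s)$.

**Step 1: Lower bounds.** Let $\phi$ be a smooth function with $0\le\phi\le1$ and $\phi(s)=1$, supported on a small closed interval $U$. Take $\Delta(a,x)=\delta\,\mathbf 1\{a=c\}\phi(x)$. For small $\delta$ we have $f_1\in\mathcal F$, and the two targets differ by $\delta$. By Lemmas 1 and 4, the divergence is at most
$$4\delta^2n^{1-\min_UJ_c+o(1)}.$$
If $J>1$, choose $U$ with $\min_UJ_c>1$ and keep $\delta$ fixed. If $J<1$, choose $U$ with $\min_UJ_c\ge J-\epsilon$, and take $\delta=3n^{-(1-J)/2-\epsilon}$. In both cases the divergence tends to zero. When $C$ is observed, the other bounds in Lemmas 1 and 4 give the same conclusions with $I_c$.

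For the remaining steps assume $J<1$, and let $v^*$ attain $J$ in (2). Unless otherwise indicated, estimates hold on an event whose probability tends to one and which does not involve $Y_1$. Where the construction is undefined, the estimator may take any value.

**Step 2: Preliminary labels.** Call the first $\lfloor n/\ell^2\rfloor$ nodes *egos*, and the rest *alters*. Apply spectral clustering to the graph among alters, obtaining labels $\hat C_j$. Number the clusters by increasing baseline adoption rate. A fraction $O(1/\ell)$ of the labels is wrong.

The empirical cluster proportions and adoption rates estimate $\rho$ and $q$ consistently. Let $\hat Q$ be $n/\ell$ times the matrix of tie densities between clusters. The spectral bound of §2.2 shows that, for any two sets of alters, the number of ties between them is within $O(n\sqrt\ell)$ of its conditional mean. Hence $\hat Q=Q+O(\ell^{-1/2})$.

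Put $t=\hat Q^{-1}e_c$, where $e_c$ is the $c$th coordinate vector. Then
$$\|t\|\le K,\qquad\sum_bQ_{ab}t_b=\mathbf 1\{a=c\}+O(\ell^{-1/2}).\tag{5}$$
Let $\hat v$ be the minimizer defining $J_c(s)$, computed with the estimated parameters. By Lemma 2, $\hat v=v^*+o(1)$. Finding it to vanishing error is a convex problem of fixed dimension.

**Step 3: Witnesses and the estimator.** Let $M=\lceil\ell/\sqrt{\log\ell}\rceil$. Draw disjoint pools $W_1,\dots,W_M$ at random, each containing $\lfloor n/\ell\rfloor$ non-adopting alters from every cluster. The pools use $o(n)$ nodes in all. By Hoeffding's inequality for sampling without replacement and a union bound, every pool has a fraction $O(1/\ell)$ of wrong labels.

For an ego $i$, let $\hat N_i(b,y')$ count its neighbors among the alters outside the pools who have $(\hat C_j,Y_{j,0})=(b,y')$.

We now choose a target value $N^*$ for these counts. Take an integer $D=\ell|\hat v|+O(1)$, which is a multiple of the denominator of $s$ if $s$ is rational. Distribute $\lfloor sD\rfloor$ adopters and $D-\lfloor sD\rfloor-M$ non-adopters among the clusters in proportion to $\hat v$, rounding while preserving these totals. This is possible because $v^*$ is positive and $M=o(\ell)$. Then $N^*/\ell=v^*+o(1)$. Also $s^*=\lfloor sD\rfloor/D$ equals $s$ if $s$ is rational, and is $s+O(1/\ell)$ otherwise.

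Call an ego *eligible* if $Y_{i,0}=y$ and it has no tie to another ego. Each ego has such a tie with probability $O(1/\ell)$. By Markov's inequality, each community therefore contains on the order of $n/\ell^2$ eligible egos.

Let $\psi_{im}=t_{\hat C_j}$ if $j$ is the only neighbor of $i$ in $W_m$. Let $\psi_{im}=0$ if $i$ has no neighbor there, or more than one. With sums over eligible egos, define
$$\psi_i=\mathbf 1\{\hat N_i=N^*\}\prod_{m=1}^M\psi_{im},\qquad\hat f=\frac{\sum_i\psi_iY_{i,1}}{\sum_i\psi_i}.$$
Whenever $\psi_i\ne0$, the exposure $S_i$ is exactly $s^*$.

**Step 4: Cancellation.** Condition on $C$, $Y_0$, the ties among egos, the ties among alters, and the pools. The ego–alter ties remain independent. So the pairs $(\psi_i,Y_{i,1})$ are independent across eligible egos, and the factors of each $\psi_i$ are independent of one another.

Suppose $C_i=a$, and put $p_j=\ell Q_{aC_j}/n$. Then
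$$\mathbb E\psi_{im}=\Big[\prod_{j\in W_m}(1-p_j)\Big]\sum_{j\in W_m}\frac{p_j}{1-p_j}\,t_{\hat C_j}.$$
The product lies in $[1/K,1]$. By (5) and the accuracy of the labels in each pool, the sum is $\mathbf 1\{a=c\}+O(\ell^{-1/2})$. We also have $\mathbb E\psi_{im}^2\le K$.

Lemma 3 gives $\Pr(\hat N_i=N^*)=n^{-H_a(v^*)+o(1)}$. Since $K^M=n^{o(1)}$, it follows that
$$\begin{aligned}
\mathbb E\psi_i&=n^{-H_c(v^*)+o(1)}&&\text{if }a=c,\\
|\mathbb E\psi_i|&\le(K\ell^{-1/2})^M=n^{-(1/2+o(1))\sqrt{\log\ell}}&&\text{if }a\ne c,\\
\mathbb E\psi_i^2&\le n^{-H_a(v^*)+o(1)}&&\text{for every }a.
\end{aligned}\tag{6}$$

**Step 5: The error.** Put
$$X=\sum_i\psi_i\big(Y_{i,1}-f(c,y,s^*)\big),\qquad X'=\sum_i\psi_i,$$
so that $\hat f-f(c,y,s^*)=X/X'$. When $C_i=a$, we have $\mathbb E[\psi_iY_{i,1}]=f(a,y,s^*)\,\mathbb E\psi_i$. Members of $c$ thus contribute nothing to $\mathbb EX$. By (6), $|\mathbb EX|$ is smaller than every power of $n$, while $\mathbb EX'=n^{1-H_c(v^*)+o(1)}$. Both variances are at most
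$$n^{1-\min_aH_a(v^*)+o(1)}=(\mathbb EX')^2\,n^{-(1-J)+o(1)}.$$
Chebyshev's inequality gives $|X/X'|\le n^{-(1-J)/2+\epsilon}$ with probability tending to one, uniformly in $f$. Finally, $|f(c,y,s^*)-f(c,y,s)|\le L|s^*-s|$. This proves statement 2.

If communities are observed and $I_c(s)<1$, repeat the construction with the true labels, with $M=0$, with egos from $c$ only, and with the profile attaining $I_c(s)$. Then $\mathbb EX=0$ and $\mathbb EX'=n^{1-I_c(s)+o(1)}$, and both variances are at most $\mathbb EX'$. This proves statement 3. ∎

### Proof of Theorem 2

Write $\Gamma=\Gamma(s',s)$. It is positive, since $\min_cI_c$ vanishes only at $s_1,\dots,s_k$.

**Step 1: Upper bound.** Suppose $\Gamma+\epsilon<1$. Choose a finite grid $s'=x_0<\dots<x_u=s$, with rational interior points, such that every $J_c$ varies by at most $\epsilon$ on each cell. By Lemma 2, for each $j$ there is a community $c_j$ with $J_{c_j}(x_j)\le\Gamma$. Then $J_{c_j}(x_{j-1})\le\Gamma+\epsilon$. Additivity gives
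$$g(s)-g(s')=\sum_{j=1}^u\big[f(c_j,0,x_j)-f(c_j,0,x_{j-1})\big].$$
Estimate each of these finitely many values by Theorem 1. The sum is uniformly consistent. For rational endpoints, its error is at most $n^{-(1-\Gamma)/2+\epsilon}$ with probability tending to one.

**Step 2: Lower bound.** For $0<\epsilon<\Gamma$, choose a nondegenerate interval $[x_1,x_2]\subset(s',s)$ on which $\min_cI_c\ge\Gamma-\epsilon$. It contains no $s_c$. Let $\chi$ be a smooth function rising from $0$ on $[0,x_1]$ to $1$ on $[x_2,1]$. Take the additive perturbation
$$\Delta(c,x)=\delta\big(\chi(x)-\mathbf 1\{s_c>x_2\}\big),$$
which changes the contrast by $\delta$.

If $s_c<x_1$, then $\Delta(c,x)\neq0$ requires $x\ge x_1$. If $s_c>x_2$, it requires $x\le x_2$. Since $I_c$ increases away from $s_c$, in either case $I_c(x)\ge\Gamma-\epsilon$. By Lemmas 1 and 4, the divergence is at most $4\delta^2n^{1-\Gamma+\epsilon+o(1)}$, even with $C$ observed.

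If $\Gamma>1$, take $\epsilon<\Gamma-1$ and a small fixed $\delta$. If $\Gamma<1$, take $\delta=3n^{-(1-\Gamma)/2-\epsilon}$. In both cases the divergence tends to zero. ∎

### Proof of Theorem 3

Write $d=d_n$, $m_i=m(C_i)$ and $\bar w_i=\bar w(C_i)$.

**Step 1: Necessity.** Given $C_i$, the degree $D_i$ is binomial with mean of order $d$. Given $(C_i,D_i)$, the count $D_iS_i$ is $\mathrm{Binomial}(D_i,m_i)$. Hence, for fixed $\zeta>0$,
$$\Pr(|S_i-m_i|\ge\zeta)\le Ke^{-d/K},\qquad\mathbb E(S_i-m_i)^2\le K/d.$$

Suppose $[s',s]\not\subseteq\mathcal S$. Since $\mathcal S$ is closed, some nondegenerate $[x_1,x_2]\subset(s',s)$ lies at a distance $\zeta>0$ from it. With $\chi$ as before and a small fixed $\delta$, take
$$\Delta(c,x)=\delta\big(\chi(x)-\mathbf 1\{m(c)>x_2\}\big).$$
Then $\Delta(C_i,S_i)=0$ unless $|S_i-m_i|\ge\zeta$. By Lemma 1, the divergence is at most $Kne^{-d/K}\to0$, while the contrasts differ by $\delta$.

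Suppose instead that $d/n$ stays above a positive constant along a subsequence. Take $\Delta(c,x)=\delta(x-m(c))$. The divergence is at most $K\delta^2n/d$, which is below $\frac12$ along that subsequence for a small fixed $\delta$. The contrasts differ by $\delta(s-s')$.

Both arguments allow $C$ to be observed. For the remaining steps, assume $[s',s]\subseteq\mathcal S$ and $d=o(n)$.

**Step 2: Balanced residuals.** Split the nodes into fixed thirds $\mathcal E$, $V$ and $V'$. Let $C_V$ be the matrix whose rows are the locations in $V$, and let $Y_V$ be the vector of their baselines. Let $\hat U$ and $\hat U'$ be $\sqrt n$ times the $p$ leading unit eigenvectors of $A_{VV}$ and $A_{V'V'}$.

The matrix $(d/n)C_VRC_V^T$ has $p$ nonzero singular values, all of order $d$. The first two results quoted in §2.2 therefore give
$$\|\hat U-C_VT\|_F=O_P\big(\sqrt{n/d}\big)$$
for a matrix $T$ such that $T$ and $T^{-1}$ are $O_P(1)$. The same holds for $\hat U'$, with a matrix $T'$.

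Put $B=d^{-1}A_{VV'}\hat U'$. Condition on $C$, $Y_0$ and the ties within each third. Then $B=C_V\tilde T+\Xi$, where
$$\tilde T=RC_{V'}^T\hat U'/n=R\Sigma T'/3+o_P(1).$$
In particular $\tilde T$ and $\tilde T^{-1}$ are $O_P(1)$. The rows of $\Xi$ are conditionally independent and centered, with second moments $O(1/d)$. Consequently $\Xi^TY_V$ and $\Xi^T\hat U$ are $O_P(\sqrt{n/d})$. Define
$$\hat\vartheta=(B^T\hat U)^{-1}B^TY_V,\qquad z=Y_V-\hat U\hat\vartheta,\qquad\xi=Y_V-C_V\gamma.$$
We have
$$B^T\hat U/n=\tilde T^T\Sigma T/3+o_P(1),\qquad B^TY_V/n=\tilde T^T\Sigma\gamma/3+o_P(1),$$
so $T\hat\vartheta\to\gamma$ in probability. Also $B^Tz=0$, so $\tilde T^TC_V^Tz=-\Xi^TY_V+\Xi^T\hat U\hat\vartheta$. Together these give
$$\|z-\xi\|=o_P(\sqrt n),\qquad\|C_V^Tz\|=O_P\big(\sqrt{n/d}\big).\tag{7}$$

**Step 3: An instrument.** For $i\in\mathcal E$, put $Z_i=\sum_{j\in V}A_{ij}z_j$. Let $\mathcal G$ be generated by $C$, $Y_0$, and all ties except those between $\mathcal E$ and $V$. Given $\mathcal G$, the triples $(Z_i,S_i,Y_{i,1})$ are independent over $i\in\mathcal E$. All estimates below are uniform in $i$ and in $f\in\mathcal F_+$. By (7),
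$$\mathbb E[Z_i\mid\mathcal G]=\frac dnC_i^TRC_V^Tz=O_P\big(\sqrt{d/n}\big)=o_P(1),\qquad\mathbb E[Z_i^2\mid\mathcal G]=O_P(d).\tag{8}$$

Let $\tilde S_i$ be the share of adopters among the neighbors of $i$ outside $V$. It is $\mathcal G$-measurable. Because $d/\log n\to\infty$, binomial tail bounds show that, simultaneously for all $i\in\mathcal E$, the number of these neighbors is $d(\frac23\bar w_i+o_P(1))$ and $\tilde S_i=m_i+o_P(1)$.

Given $\mathcal G$, the numbers of neighbors and of adopting neighbors in $V$ have means $d(\frac13\bar w_i+o_P(1))$ and $d(\frac13\bar w_im_i+o_P(1))$. They differ from these means by more than $d^{3/4}$ with conditional probability $o(1/d)$. This remains true if any one tie is deleted.

Let $D_i^{(j)}$ and $S_i^{(j)}$ be the degree and exposure with the tie $ij$ deleted. Adding that tie changes the exposure by exactly
$$\frac{Y_{j,0}-S_i^{(j)}}{D_i^{(j)}+1}.$$
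Let $u$ be either $g$ or the identity. Taylor's theorem and the preceding concentration bounds give, uniformly in $j\in V$,
$$\mathbb E[u(S_i)\mid\mathcal G,A_{ij}=1]-\mathbb E[u(S_i)\mid\mathcal G,A_{ij}=0]=\frac{u'(m_i)(Y_{j,0}-m_i)+o_P(1)}{d\,\bar w_i}.$$

To obtain $\mathrm{Cov}(Z_i,u(S_i)\mid\mathcal G)$, multiply this by $z_jp_{ij}(1-p_{ij})$, where $p_{ij}=(d/n)w(C_i,C_j)\to0$, and sum over $j$. Since $\sum_j|z_j|=O_P(n)$, the result is
$$\frac{u'(m_i)}{\bar w_i}\cdot\frac1n\sum_{j\in V}z_j\,w(C_i,C_j)\,(Y_{j,0}-m_i)+o_P(1).$$
By (7) we may replace $z$ by $\xi$. We have $\mathbb E[\xi_j\mid C_j]=0$ and $\mathbb E[\xi_jY_{j,0}\mid C_j]=q(C_j)(1-q(C_j))$. The law of large numbers applies uniformly in $i$, because $w$ is linear in the bounded vector $C_i$. So the covariance is $\kappa_iu'(m_i)+o_P(1)$, where
$$\kappa_i=\frac1{3\bar w_i}\int w(C_i,c)\,q(c)\,(1-q(c))\,dF(c)\in[1/K,K].$$
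The term $h(C_i,Y_{i,0})$ is $\mathcal G$-measurable, and $Y_{i,1}$ and $S_i$ lie in $[0,1]$. Using (8), we conclude that
$$\mathbb E[Z_iY_{i,1}\mid\mathcal G]=\kappa_ig'(m_i)+o_P(1),\qquad\mathbb E[Z_iS_i\mid\mathcal G]=\kappa_i+o_P(1).\tag{9}$$

**Step 4: Integrating slopes.** Fix $b>0$ and $x\in\mathcal S$. The set $\mathcal E_x=\{i\in\mathcal E:|\tilde S_i-x|\le b\}$ is $\mathcal G$-measurable. It has size of order $n$ with probability tending to one, since $\Pr(|m_i-x|<b/2)>0$. Define
$$\widehat{g'}(x)=\frac{\sum_{i\in\mathcal E_x}Z_iY_{i,1}}{\sum_{i\in\mathcal E_x}Z_iS_i}.$$
By (8) and conditional independence, each sum, divided by $|\mathcal E_x|$, is within $O_P(\sqrt{d/n})=o_P(1)$ of its conditional mean. By (9), $\widehat{g'}(x)$ is, up to $o_P(1)$, a positively weighted average of the values $g'(m_i)$, with $|m_i-x|\le b+o_P(1)$. Therefore
$$|\widehat{g'}(x)-g'(x)|\le Lb+o_P(1).$$
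Form the Riemann sum of $\widehat{g'}$ over a finite grid in $[s',s]\subseteq\mathcal S$ with mesh at most $b$. It estimates $g(s)-g(s')$ with error at most $2Lb+o_P(1)$. Letting $b\to0$ sufficiently slowly gives uniform consistency. ∎

### Proof of Proposition 1

**(a)** By symmetry and monotonicity, $\min(I_1,I_2)$ is largest on $[s_1,s_2]$ at $\frac12$. There, $e^{-\mathrm{kl}(1/2,s_1)}=\sqrt{1-\theta^2r^2}$.

**(b)** Minimizing coordinatewise gives
$$\tfrac12(H_1+H_2)\ge\Lambda-\sum_{b,y}\sqrt{\lambda_1(b,y)\lambda_2(b,y)}=\mathsf R.$$
So if $\mathsf R>1$, any profile with $H_1<1$ has $H_2>H_1$. Thus, when $\mathsf R>1$, we have $J_1(s_2)<1$ if and only if $I_1(s_2)<1$.

Both $\mathsf R$ and $I_1(s_2)$ are proportional to $\Lambda$. A suitable $\Lambda$ therefore exists exactly when $I_1(s_2)<\mathsf R$. Since $\mathrm{kl}(s_2,s_1)=\theta r\log\frac{1+\theta r}{1-\theta r}$, this is the stated inequality. In series form it reads
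$$\sum_{j\ge1}\frac{2r^{2j}}{2j-1}\,\theta^{2j}<\sum_{j\ge1}\frac{\theta^{2j}}{2j}.$$
For $r\le\frac12$ the comparison holds termwise, and strictly for $j\ge2$. For $r>\frac12$ it fails at small $\theta$.

**(c)** For $t\ge0$, put
$$\Phi_x(t)=\min_{\mathcal K_x}\big[(1+t)H_1-tH_2\big].$$
By the proof of Lemma 2, $I_1(x)=\Phi_x(0)$ and $J_1(x)=\max_{0\le t\le1}\Phi_x(t)$. Apply (3) with $\nu=\lambda_1^{1+t}\lambda_2^{-t}$. Uniformly for bounded $t$,
$$\nu_0+\nu_1=\Lambda\big(1+2t(1+t)\theta^2+O(\theta^3)\big),\qquad\frac{\nu_1}{\nu_0+\nu_1}=\frac{1-(1+2t)r\theta}{2}+O(\theta^2).$$
The divergence in (3) at $s_2$ is therefore $2r^2(1+t)^2\theta^2+O(\theta^3)$. Hence
$$\frac{\Phi_{s_2}(t)}{\Lambda\theta^2}=2(1+t)\big[r^2-(1-r^2)t\big]+O(\theta).$$
The limiting quadratic is strictly concave and peaks at $t^*=(2r^2-1)/(2(1-r^2))$. Evaluating it at $0$, and maximizing it over $[0,1]$, gives the stated limits.

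**(d)** If $r^2>\frac34$, then $t^*>1$. So for small $\theta$ we have $\Phi_{s_2}(t^*)>J_1(s_2)$. Both sides are proportional to $\Lambda$, and so an interval of values of $\Lambda$ satisfies
$$J_1(s_2)<1<\Phi_{s_2}(t^*).$$
For these values the target is estimable, by Theorem 1. By (3), $\Phi_x(t^*)$ is continuous in $x$. Choose a closed interval $U$ around $s_2$ on which it exceeds $1$.

By (4), $\pi_1\ge\frac12$ implies $P_1(N)/P_2(N)\ge1/K$. Summing as in Lemma 4,
$$\Pr\big(C_i=1,\ S_i\in U,\ \pi_1\ge\tfrac12\big)\le K\sum_NP_1(N)\Big(\frac{P_1(N)}{P_2(N)}\Big)^{t^*}+o(1/n).$$
By Lemma 3, the sum is at most $n^{-\min_{x\in U}\Phi_x(t^*)+o(1)}=o(1/n)$. A union bound over the nodes completes the proof. ∎
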